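\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[How much can perturbations accelerate FISTA?]{How much can perturbations accelerate FISTA? An asymptotically exact trade-off for smooth and for proximal minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The superiorization methodology treats the errors which an algorithm tolerates as a resource, and it has been suggested that well-chosen errors could make FISTA faster. We study how much can be gained in the worst case. The method runs with step size $1/L$ in an infinite dimensional Hilbert space and starts within distance $R$ of a minimizer. A deterministic rule, which knows the minimal value, chooses the perturbations and also momentum coefficients in $[0,1]$. The $k$-th perturbation is weighted by the FISTA parameter $t_{k+1}\sim k/2$. Suppose that one of the two summands of the objective function vanishes. If the weighted perturbations have $\ell_2$ norm at most $bR$, then the best possible error after $N$ steps is asymptotic to $4LR^2/((2+3c-c^3)N^2)$, where $c\in[0,1]$ solves $c^3/(2+3c-c^3)=\min\{b^2,1/4\}$. This curve joins the constant 2 of FISTA to the optimal constant 1. If $\ell_2$ is replaced by $\ell_1$, the norm of the standard resilience theorems, then the constant 2 cannot be improved, and for fixed $b>0$ the number of iterations which can be saved is asymptotic to $\frac34(2b^2N^2)^{1/3}$. The order $N^{2/3}$ remains exact for sums of two nonzero functions, and without knowledge of the minimal value, if $L$ exceeds the Lipschitz constant of the derivative by a fixed factor.
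\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background:}
Let $F=f+g$ be a sum of two convex functions on a real Hilbert space, where $f'$ is Lipschitz continuous with a constant $L(f')\leq L$ and $g$ is proper and lower semicontinuous. The method FISTA of Beck and Teboulle \cite{BT}, which extends Nesterov's method \cite{Nesterov}, alternates between a forward-backward step $y\mapsto p_L(y)$ and an extrapolation. If it starts within distance $R$ of a minimizer, then
\begin{equation}\label{eq:FISTAbound}
F(x_N)-\min F\leq \frac{2LR^2}{(N+1)^2}.
\end{equation}

Reem and De Pierro \cite{RD} replaced $p_L(y_k)$ by $p_L(y_k)+e_k$ and proved that \eqref{eq:FISTAbound} survives, with an additional term in the numerator, when the errors $e_k$ are small enough \cite[Theorem 3.6]{RD}. They also proposed to put this freedom to use. In the superiorization methodology \cite{CDH} one perturbs a resilient algorithm on purpose in order to reduce a cost function $\phi$. The extension of this methodology in \cite[Section 4]{RD} allows $\phi=F$, and \cite[Remark 2.6]{RD} names faster convergence as a possible goal of the perturbations. Thus one is led to the following question: by how much can \eqref{eq:FISTAbound} be improved when errors of a given size are chosen as favorably as possible?

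Two lines of research are related to this question. The first one bounds the damage caused by errors. Schmidt, Le Roux and Bach \cite{SLB} showed that the rate $O(1/N^2)$ is kept when the gradient errors, and the square roots of the errors in the proximal subproblems, are summable with the weight $k$. See \cite{AP,AD,BTB} for refinements, and Salzo \cite{Salzo} for the convergence of the iterates under conditions of this kind. In these results errors never improve the guarantee. Superiorization and accelerated methods are compared numerically in \cite{CPS}.

The second line seeks the best method, with no requirement that it be close to FISTA. One-dimensional examples show that the constant 2 in \eqref{eq:FISTAbound} is asymptotically exact (see \cite{THG}). It is lowered to 1 by G\"uler's second method \cite{Guler} when $f=0$, by the optimized gradient method (OGM) \cite{DT,KF16} when $g=0$, and by OptISTA \cite{JDR} in general. The constant 1 is optimal in high dimension, by Drori \cite{Drori} and by Jang, Das Gupta and Ryu \cite{JDR}. These lower bounds do not distinguish between small and large modifications of FISTA. To the best of our knowledge, they are the only ones available for the above question, and they leave the whole interval between 1 and 2 open.

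\subsection{Contribution:}
We consider deterministic rules which choose a perturbation $d_k$ of the extrapolated point, and a momentum coefficient in $[0,1]$, from the minimal value of $F$ and the data produced so far. The space is infinite dimensional and the step size is $1/L$. The size of the $k$-th perturbation is $\delta_k:=t_{k+1}\|d_k\|$, where $t_k\sim k/2$ are the parameters of FISTA. For the problems in which $f=0$ or $g=0$ we prove the following.

\begin{enumerate}[(i)]
\item Under the budget $\sum\delta_k^2\leq b^2R^2$, $0\leq b\leq 1/2$, the best asymptotic constant $C$ which can replace 2 in \eqref{eq:FISTAbound} is given by the curve
\begin{equation*}
b^2=\frac{c^3}{2+3c-c^3},\qquad C=\frac{4}{2+3c-c^3},\qquad 0\leq c\leq 1
\end{equation*}
(Theorem \ref{thm:Curve}). It is attained by a superiorization step along a normalized subgradient, with a step length which depends neither on $N$ nor on $R$.

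\item Under the budget $\sum\delta_k^q\leq b^qR^q$, with fixed $b>0$ and $1\leq q<2$, the constant 2 cannot be improved. The best rule saves
\begin{equation*}
(1+o(1))\,\tfrac34(2b^2)^{1/3}N^{\frac43-\frac{2}{3q}}
\end{equation*}
iterations (Theorem \ref{thm:Saved}). The case $q=1$ corresponds to the resilience theorems mentioned above.

\item Perturbations which obey a bound $o(k^{-3/2})$, fixed in advance, cannot improve the constant 2 (Corollary \ref{cor:Prescribed}). This includes the errors for which \cite{RD} guarantees the rate $O(1/N^2)$, and much larger ones.
\end{enumerate}

The lower bounds hold a fortiori for general sums $f+g$. When $L(f')\leq\theta L$ for some fixed $\theta<1$, the order in (ii) and the threshold $q=2$ are exact for such sums too, even if function values are unavailable (Corollary \ref{cor:Composite}). With the momentum of FISTA, our scheme is a reparametrization of the one in \cite{RD}. If the budget is expressed through the errors $e_k$ used there, then our upper bounds are unchanged and our lower bounds hold with $3b$ instead of $b$ (Corollary \ref{cor:Outer}).

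The main tool is a hard function whose consecutive affine pieces have correlated slopes. The correlation is lowered in response to each perturbation, by just enough to cancel its effect on our lower estimate of the function values.

\subsection{Paper layout:}
Section \ref{sec:Scheme} describes the scheme and the budgets. Section \ref{sec:Main} contains the optimal rule, the hard function and the trade-off theorems. Section \ref{sec:Sup} treats general sums and lists some questions which remain open. Two auxiliary lemmas are proved in the appendix (Section \ref{sec:Appendix}).

\section{Basic assumptions and FISTA with chosen perturbations}\label{sec:Scheme}

\subsection{Basic assumptions:}
We fix an infinite dimensional real Hilbert space $H$, a point $x_0\in H$ and numbers $L,R>0$. A \emph{problem} is a pair $(f,g)$ such that $f:H\to\R$ is convex and differentiable with $L(f')\leq L$, the function $g:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $F:=f+g$ has a minimizer $x^*$ satisfying
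\begin{equation}\label{eq:R}
\|x_0-x^*\|\leq R.
\end{equation}
We write $F^*:=F(x^*)$. The problem is \emph{smooth} if $g=0$, \emph{proximal} if $f=0$, and \emph{pure} if it is of one of these two types. The forward-backward step is
\begin{equation*}
p_L(y):=\argmin_{x\in H}\left\{\langle f'(y),x-y\rangle+\tfrac L2\|x-y\|^2+g(x)\right\}.
\end{equation*}
The parameters of FISTA are $t_0:=0$ and $t_{k+1}:=\big(1+\sqrt{1+4t_k^2}\big)/2$. They increase, and
\begin{equation}\label{eq:t}
t_1=1,\qquad t_k^2-t_k=t_{k-1}^2,\qquad (k+1)/2\leq t_k\leq k,\qquad\forall\,k\geq1.
\end{equation}
After replacing $f$ and $g$ by $f(x_0+\cdot)/L$ and $g(x_0+\cdot)/L$, we may assume in the proofs that $L=1$ and $x_0=0$.

\begin{remark}\label{rem:Moreau}
We use the following classical facts \cite[Chapter 12 and Theorem 18.15]{BC}. If $\varphi$ is proper, convex and lower semicontinuous, then its Moreau envelope
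\begin{equation*}
f(y):=\min_{x\in H}\left\{\varphi(x)+\tfrac L2\|x-y\|^2\right\}
\end{equation*}
is convex and differentiable, $L(f')\leq L$, and the minimum is attained at $y-f'(y)/L$. Conversely, every convex differentiable $f$ with $L(f')\leq L$ is such an envelope. Hence the pairs $(f,0)$ and $(0,\varphi)$ have the same map $p_L$, the same minimizers and the same minimal value. Moreover, $f\leq\varphi$ and $\varphi(p_L(y))=f(y)-\|f'(y)\|^2/(2L)$.
\end{remark}

\subsection{The definition of the scheme:}
An \emph{$N$-step rule} operates as follows.\\

\noindent{\bf Input:} the minimal value $F^*$.\\
\noindent{\bf Initialization:} $y_1:=x_0$.\\
\noindent{\bf Step $k$, $1\leq k\leq N$:} Let $x_k:=p_L(y_k)$. The rule receives the data
\begin{equation}\label{eq:Data}
\big(f(y_k),\,f'(y_k),\,x_k,\,g(x_k)\big).
\end{equation}
If $k<N$, then it chooses $\beta_k\in[0,1]$ and $d_k\in H$, and
\begin{equation}\label{eq:Scheme}
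y_{k+1}:=x_k+\beta_k(x_k-x_{k-1})+d_k.
\end{equation}
\noindent{\bf Output:} any point $\hat x\in H$.\\

All the choices are deterministic functions of the input and of the data received so far. These functions may depend on $N$, $L$, $R$ and $x_0$. No linearity, continuity or span condition is imposed on them. We say that the rule has the \emph{standard momentum} if $\beta_k=(t_k-1)/t_{k+1}$. If, in addition, all the $d_k$ vanish and $\hat x=x_N$, then it is FISTA.

\subsection{The budget of the perturbations:}
For $q\geq1$ we denote
\begin{equation*}
\delta_k:=t_{k+1}\|d_k\|,\qquad \|\delta\|_q:=\Big(\sum_{k=1}^{N-1}\delta_k^q\Big)^{1/q}.
\end{equation*}

\begin{defin}
Let $b\geq0$. A rule has the budget $(q,b)$ if $\|\delta\|_q\leq bR$ whatever data it receives. We let
\begin{equation*}
\E_N(q,b):=\inf\,\sup\,\big(F(\hat x)-F^*\big),
\end{equation*}
where the infimum is over the $N$-step rules with the budget $(q,b)$ and the supremum is over the pure problems.
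\end{defin}

\begin{remark}\label{rem:Truncate}
For an upper bound it is enough to verify the budget on the problems under consideration. Indeed, we can replace by 0 every perturbation which would exceed it, and this does not affect the runs on these problems.
\end{remark}

In \eqref{eq:Scheme} the perturbation precedes the algorithmic operator, as is customary in superiorization. In \cite{RD} it follows the operator. With the usual initialization $\tilde x_0=y_1=x_0$, and up to a shift of the index, the constant step size scheme of \cite{RD} is
\begin{equation}\label{eq:Outer}
\tilde x_k=p_L(y_k)+e_k,\qquad y_{k+1}=\tilde x_k+\frac{t_k-1}{t_{k+1}}(\tilde x_k-\tilde x_{k-1}).
\end{equation}
The next lemma, proved in the appendix, allows us to pass between the two forms.

\begin{lem}\label{lem:Forms}
Let $\beta_k=(t_k-1)/t_{k+1}$ and $e_0:=0$. The relations $d_k=(1+\beta_k)e_k-\beta_ke_{k-1}$ determine each of $(e_1,\ldots,e_k)$ and $(d_1,\ldots,d_k)$ from the other. Under them, \eqref{eq:Scheme} and \eqref{eq:Outer} generate the same points $y_k$, and for every $q\geq1$
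\begin{equation*}
\Big(\sum_{k=1}^{N-1}\|t_ke_k\|^q\Big)^{1/q}\leq\|\delta\|_q\leq3\Big(\sum_{k=1}^{N-1}\|t_ke_k\|^q\Big)^{1/q}.
\end{equation*}
\end{lem}

\section{The trade-off theorems}\label{sec:Main}
The theorems rest on three lemmas. The first one is the basic estimate of \cite{BT}, with the perturbations included. Its proof is in the appendix. For $k\geq1$ let
\begin{equation*}
h_k:=t_k(y_k-x_k),\qquad \Psi_k:=t_k^2\big(F(x_k)-F^*\big)/L,
\end{equation*}
\begin{equation*}
w_k:=t_kx_k-(t_k-1)x_{k-1}-x^*,\qquad w_k^+:=w_k+t_{k+1}d_k,
\end{equation*}
and let $\Psi_0:=0$ and $w_0^+:=w_0:=x_0-x^*$. Thus $\delta_k$ is the distance by which the perturbation moves the auxiliary vector $w_k$.

\begin{lem}\label{lem:Basic}
Suppose that the momentum is standard and that $L(f')\leq\theta L$, where $\theta\in[0,1]$. Then for all $k\geq1$
\begin{equation}\label{eq:Basic}
w_k=w_{k-1}^+-h_k,\qquad \Psi_k-\Psi_{k-1}\leq\langle h_k,w_k\rangle+\tfrac\theta2\|h_k\|^2.
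\end{equation}
\end{lem}

\begin{remark}\label{rem:Resilience}
By \eqref{eq:Basic} we have $2\Psi_k+\|w_k\|^2\leq2\Psi_{k-1}+\|w_{k-1}^+\|^2$. Taking square roots and using the triangle inequality in $\R\times H$, we obtain
\begin{equation*}
F(x_N)-F^*\leq\frac{L(R+\|\delta\|_1)^2}{2t_N^2}
\end{equation*}
for perturbations in arbitrary directions. This is the analogue for our scheme of \cite[Proposition 2]{SLB}. It explains the special role of the budgets $(1,b)$.
\end{remark}

The second lemma describes the optimal rule. It perturbs only when a computable upper bound on $\Psi_k$ reaches a new maximum, and it spends its budget in proportion to the increase of this maximum. From now on
\begin{equation*}
P(c):=2+3c-c^3.
\end{equation*}

\begin{lem}\label{lem:Rule}
Fix $c\in[0,1]$ and use the standard momentum. Let $M_0:=0$,
\begin{equation*}
M_k:=\max\left\{M_{k-1},\ \frac{t_k^2}{L}\Big(f(y_k)-\frac{\|f'(y_k)\|^2}{2L}+g(x_k)-F^*\Big)\right\},
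\end{equation*}
and
\begin{equation}\label{eq:Rule}
d_k:=\frac{\sqrt{c^3(M_k-M_{k-1})}}{t_{k+1}}\cdot\frac{x_k-y_k}{\|x_k-y_k\|},
\end{equation}
with $d_k:=0$ if $x_k=y_k$. Then on every pure problem, for all $k\geq1$,
\begin{equation}\label{eq:Upper}
F(x_k)-F^*\leq\frac{L\|x_0-x^*\|^2}{P(c)\,t_k^2},\qquad\sum_{j=1}^{k}\delta_j^2\leq\frac{c^3}{P(c)}\|x_0-x^*\|^2.
\end{equation}
\end{lem}

\begin{proof}
By Remark \ref{rem:Moreau}, the rule generates the same points on a smooth problem $(f,0)$ and on the corresponding proximal problem $(0,\varphi)$, and $f\leq\varphi$. So we may assume that $f=0$. Then $M_k=\max_{0\leq j\leq k}\Psi_j$, and Lemma \ref{lem:Basic} holds with $\theta=0$. Let $m_k:=M_k-M_{k-1}$. We claim that
\begin{equation}\label{eq:OneStep}
\|w_{k-1}^+\|^2-\|w_k^+\|^2\geq2(\Psi_k-\Psi_{k-1})+(3c-c^3)m_k.
\end{equation}
By \eqref{eq:Basic},
\begin{equation}\label{eq:First}
\|w_{k-1}^+\|^2-\|w_k\|^2=2\langle h_k,w_k\rangle+\|h_k\|^2\geq2(\Psi_k-\Psi_{k-1})+\|h_k\|^2.
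\end{equation}
If $m_k=0$, then $w_k^+=w_k$ and \eqref{eq:OneStep} follows. If $m_k>0$, then $\Psi_k=M_k$, and hence $\langle h_k,w_k\rangle\geq\Psi_k-\Psi_{k-1}\geq m_k$. In particular $h_k\neq0$, and $w_k^+=w_k-\sqrt{c^3m_k}\,h_k/\|h_k\|$. Therefore
\begin{equation}\label{eq:Second}
\|w_k\|^2-\|w_k^+\|^2\geq\frac{2(cm_k)^{3/2}}{\|h_k\|}-c^3m_k.
\end{equation}
The inequality of arithmetic and geometric means gives $\|h_k\|^2+2(cm_k)^{3/2}/\|h_k\|\geq3cm_k$. Thus the sum of \eqref{eq:First} and \eqref{eq:Second} implies \eqref{eq:OneStep}.

Summing \eqref{eq:OneStep}, we get $2\Psi_j+(3c-c^3)M_j\leq\|x_0-x^*\|^2$ for all $j\geq0$. We choose $j\leq k$ with $\Psi_j=M_j=M_k$ and obtain $P(c)M_k\leq\|x_0-x^*\|^2$. Since $\Psi_k\leq M_k$ and $\sum_{j\leq k}\delta_j^2=c^3M_k$, this proves \eqref{eq:Upper}.
\end{proof}

The third lemma provides the hard problem. A decreasing sequence of levels $V_k$ is fixed in advance, and a convex function is built during the run so that its value at $x_k$ is at least $V_k$. The perturbations affect only our bound on the distance to its minimizer.

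\begin{lem}\label{lem:Hard}
Let $L=1$ and $x_0=0$. Fix $N\geq1$, $\epsilon\in(0,1]$, $a\in[1,2)$ and $V_0>0$. For $k\geq1$ and $\eta\geq0$ define
\begin{equation}\label{eq:Levels}
V_k:=\frac{k}{k+a}V_{k-1},\qquad\gamma_k:=\sqrt{\frac{\epsilon aV_k}{k}},\qquad\kappa(\eta):=\frac{1+\eta}{2-\epsilon+\epsilon\eta}.
\end{equation}
Fix an $N$-step rule and one of the two types, smooth or proximal. Then there is a pair $(f,g)$ of this type, satisfying all the requirements of a problem except possibly \eqref{eq:R}, such that $F^*=0$ and the run of the rule satisfies
\begin{equation}\label{eq:HardValue}
F(\hat x)\geq\frac{N}{N+1}V_N
\end{equation}
and, with $\eta_k:=\|d_k\|/\gamma_k$,
\begin{equation}\label{eq:HardNorm}
\|x^*\|^2\leq\frac1a\sum_{k=1}^{N-1}kV_k\,\kappa(\eta_k)+\frac3\epsilon\sum_{k=0}^{N-1}V_k.
\end{equation}
\end{lem}

\begin{proof}
Let $u_k:=V_{k-1}-V_k$ and $\rho_k:=(k-1)/(k+a)$. By \eqref{eq:Levels},
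\begin{equation}\label{eq:u}
u_k=\frac{aV_k}{k}=\frac{aV_{k-1}}{k+a},\qquad\gamma_k^2=\epsilon u_k,\qquad u_k=\rho_ku_{k-1}\quad(k\geq2).
\end{equation}

{\bf\noindent Step 1:} We construct the function. Give the rule the input 0 and let $\ell_0\equiv0$. Suppose that $y_k$ has been determined, where $1\leq k\leq N$. Choose a unit vector $z_k$ orthogonal to $z_1,\ldots,z_{k-1}$ and to $y_1,\ldots,y_k$. Let $r_1:=0$ and $\alpha_1:=\gamma_1$. For $k\geq2$ let
\begin{equation*}
\sigma_k:=\frac{1-\epsilon}{1+\epsilon\eta_{k-1}}\in[0,1),\qquad r_k:=\rho_k\sigma_k,\qquad\alpha_k:=\gamma_k\sqrt{1-\rho_k\sigma_k^2}>0.
\end{equation*}
By \eqref{eq:u} and the equality $\gamma_{k-1}\|d_{k-1}\|=\epsilon\eta_{k-1}u_{k-1}$, for $2\leq k\leq N$ we have
\begin{equation}\label{eq:Slopes}
r_k^2\gamma_{k-1}^2+\alpha_k^2=\gamma_k^2,\qquad r_k\gamma_{k-1}^2\leq\gamma_k^2,
\end{equation}
\begin{equation}\label{eq:Response}
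r_k\big(u_{k-1}+\gamma_{k-1}\|d_{k-1}\|\big)=(1-\epsilon)u_k.
\end{equation}
Define an affine function $\ell_k$ and a convex function $\psi_k$ by
\begin{equation}\label{eq:ell}
\ell_k(x):=r_k\ell_{k-1}(x)+(1-r_k)V_{k-1}+\alpha_k\langle z_k,x\rangle,\qquad\psi_k:=\max\{0,\ell_1,\ldots,\ell_k\}.
\end{equation}
Let $x_k$ be the minimizer of $\psi_k+\frac12\|\cdot-y_k\|^2$. As the data \eqref{eq:Data} we give the rule
\begin{equation}\label{eq:Answers}
\big(0,\,0,\,x_k,\,\psi_k(x_k)\big)\quad\text{or}\quad\big(\psi_k(x_k)+\tfrac12\|y_k-x_k\|^2,\,y_k-x_k,\,x_k,\,0\big)
\end{equation}
in the proximal and in the smooth case, respectively. If $k<N$, then the rule now determines $\beta_k$, $d_k$ and $y_{k+1}$.

After Step $N$ of the scheme the rule returns $\hat x$. Choose a unit vector $z_{N+1}$ orthogonal to $z_1,\ldots,z_N$, to $y_1,\ldots,y_N$ and to $\hat x$. Define $\ell_{N+1}$ and $\psi:=\psi_{N+1}$ by \eqref{eq:ell}, with $r_{N+1}:=0$ and $\alpha_{N+1}:=\sqrt{V_N/N}$. In the proximal case let $(f,g):=(0,\psi)$. In the smooth case let $f$ be the Moreau envelope of $\psi$ and $g:=0$.\\

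{\bf\noindent Step 2:} We bound the progress made by a single step. The gradient of $\ell_k$ is $n_k=r_kn_{k-1}+\alpha_kz_k$, where $n_0:=0$. It belongs to the span of $z_1,\ldots,z_k$. Since $y_k-x_k$ is a subgradient of $\psi_k$,
\begin{equation}\label{eq:Hull}
y_k-x_k\in\operatorname{conv}\{0,n_1,\ldots,n_k\}.
\end{equation}
In particular, $\langle z_j,x_k\rangle=0$ whenever $j>k$.

By \eqref{eq:Slopes} and induction, $\|n_k\|=\gamma_k$ for $1\leq k\leq N$. For $1\leq j<k\leq N$, induction on $k$ also gives
\begin{equation*}
\langle n_k,n_j\rangle=r_k\langle n_{k-1},n_j\rangle\leq r_k\gamma_{k-1}^2\leq\gamma_k^2.
\end{equation*}
Hence \eqref{eq:Hull} implies
\begin{equation}\label{eq:Push}
\langle n_k,y_k-x_k\rangle\leq\gamma_k^2=\epsilon u_k,\qquad1\leq k\leq N.
\end{equation}

{\bf\noindent Step 3:} We show by induction that
\begin{equation}\label{eq:Invariant}
\langle n_k,x_{k-1}-x_k\rangle\leq u_k\quad\text{and}\quad\ell_k(x_k)\geq V_k,\qquad1\leq k\leq N.
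\end{equation}
For $k=1$ this follows from \eqref{eq:Push}, because $y_1=x_0$ and $\ell_1(x_0)=V_0$. Let $k\geq2$. The vector $z_k$ is orthogonal to $x_{k-1}$ and $y_k$. So \eqref{eq:Scheme}, the induction hypothesis, the condition $\beta_{k-1}\in[0,1]$ and \eqref{eq:Response} give
\begin{align*}
\langle n_k,x_{k-1}-y_k\rangle&=r_k\big\langle n_{k-1},\,\beta_{k-1}(x_{k-2}-x_{k-1})-d_{k-1}\big\rangle\\
&\leq r_k\big(u_{k-1}+\gamma_{k-1}\|d_{k-1}\|\big)=(1-\epsilon)u_k.
\end{align*}
Adding \eqref{eq:Push}, we obtain the first inequality in \eqref{eq:Invariant}. Moreover,
\begin{equation*}
\ell_k(x_{k-1})=r_k\ell_{k-1}(x_{k-1})+(1-r_k)V_{k-1}\geq V_{k-1},
\end{equation*}
and therefore $\ell_k(x_k)\geq V_{k-1}-u_k=V_k$.\\

{\bf\noindent Step 4:} We verify that the rule has been given the true data and input of $(f,g)$. Let $1\leq k<j\leq N+1$. Then
\begin{equation*}
\ell_j(x_k)=r_j\ell_{j-1}(x_k)+(1-r_j)V_{j-1},\qquad V_{j-1}\leq V_k\leq\ell_k(x_k).
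\end{equation*}
Induction on $j$ gives $\ell_j(x_k)\leq\ell_k(x_k)$. Hence $\psi(x_k)=\psi_k(x_k)$. Since $\psi\geq\psi_k$ everywhere, $x_k$ also minimizes $\psi+\frac12\|\cdot-y_k\|^2$. In view of Remark \ref{rem:Moreau}, the data \eqref{eq:Answers} coincide with \eqref{eq:Data}.

Now let
\begin{equation*}
\xi_k:=\frac{(1-r_k)V_{k-1}}{\alpha_k},\qquad x^*:=-\sum_{k=1}^{N+1}\xi_kz_k.
\end{equation*}
By \eqref{eq:ell} we have $\ell_k(x^*)=r_k\ell_{k-1}(x^*)$, so all the $\ell_k$ vanish at $x^*$. Since $\psi\geq0$, the point $x^*$ minimizes $\psi$ and its Moreau envelope, and $F^*=0$.

In both cases $F$ is at least the Moreau envelope of $\ell_{N+1}$, which equals $\ell_{N+1}-\alpha_{N+1}^2/2$. Thus $F(\hat x)\geq V_N(1-1/(2N))$, and \eqref{eq:HardValue} follows.\\

{\bf\noindent Step 5:} It remains to estimate $\|x^*\|^2=\sum_k\xi_k^2$. Let $2\leq k\leq N$, and write $\rho=\rho_k$, $\sigma=\sigma_k$. By the Cauchy-Schwarz inequality,
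\begin{equation*}
\frac{(1-\rho\sigma)^2}{1-\rho\sigma^2}=\frac{\big(\rho(1-\sigma)+(1-\rho)\big)^2}{\rho(1-\sigma^2)+(1-\rho)}\leq\rho\,\frac{1-\sigma}{1+\sigma}+1-\rho=\rho\epsilon\kappa(\eta_{k-1})+1-\rho.
\end{equation*}
Together with \eqref{eq:u}, this yields
\begin{equation*}
\xi_k^2=\frac{(k+a)V_{k-1}}{a\epsilon}\cdot\frac{(1-\rho\sigma)^2}{1-\rho\sigma^2}\leq\frac{(k-1)V_{k-1}}{a}\kappa(\eta_{k-1})+\frac{1+a}{a\epsilon}V_{k-1}.
\end{equation*}
In addition, $\xi_1^2=(1+a)V_0/(a\epsilon)$ and $\xi_{N+1}^2=NV_N\leq\sum_{k=0}^{N-1}V_k$. Since $(1+a)/a\leq2$ and $\epsilon\leq1$, summation gives \eqref{eq:HardNorm}.
\end{proof}

In the setting of Lemma \ref{lem:Hard}, the numbers $\eta_k$ are related to the budget by
\begin{equation}\label{eq:eta}
kV_k\eta_k^2=\frac{k^2\|d_k\|^2}{a\epsilon}\leq\frac{4\delta_k^2}{a\epsilon},
\end{equation}
as follows from \eqref{eq:Levels} and \eqref{eq:t}. We also note that $c^3/P(c)$ increases from 0 to $1/4$ on $[0,1]$, because its reciprocal is $2c^{-3}+3c^{-2}-1$.

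\begin{thm}\label{thm:Curve}
Let $b\geq0$, and let $c\in[0,1]$ be the solution of $c^3/P(c)=\min\{b^2,1/4\}$. In the framework of Section \ref{sec:Scheme},
\begin{equation*}
\lim_{N\to\infty}\frac{N^2\,\E_N(2,b)}{LR^2}=C(b):=\frac{4}{P(c)}.
\end{equation*}
The same is true if only smooth problems, or only proximal problems, are considered. The limit is attained by the rule \eqref{eq:Rule} with $\hat x=x_N$.
\end{thm}

\begin{proof}
The upper bound follows from Lemma \ref{lem:Rule}, Remark \ref{rem:Truncate} and \eqref{eq:t}. Since $\E_N(2,0)\geq\E_N(2,b)$ and $C$ is continuous, it suffices to prove the lower bound for $b>0$. Let $L=1$ and $x_0=0$, and fix an $N$-step rule with the budget $(2,b)$.\\

{\bf\noindent Step 1:} We choose the parameters of Lemma \ref{lem:Hard}. Let
\begin{equation*}
D:=(1+c)(2-c)\in[2,9/4],\qquad a:=2-\frac2D\in[1,10/9],\qquad\epsilon:=\frac{c}{D-1}\in(0,1].
\end{equation*}
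Then $a\epsilon=2c/D$ and
\begin{equation*}
\frac{\kappa(\eta)}{a}=\frac{D(1+\eta)}{2\big(D+c(\eta-c)\big)}.
\end{equation*}
This function is concave on $[0,\infty)$, since $\epsilon\kappa(\eta)=1-(2-2\epsilon)/(2-\epsilon+\epsilon\eta)$. At $\eta=c$ its value is $(1+c)/2$ and its derivative is $(1-c)/(2-c)$. Using the tangent line and the inequality $\eta-c\leq(\eta^2-c^2)/(2c)$, we get
\begin{equation}\label{eq:Tangent}
\frac{\kappa(\eta)}{a}\leq\frac{1+c}{2}+\frac{1-c}{2-c}\cdot\frac{\eta^2-c^2}{2c}=\frac{1}{2-c}+\frac{1-c}{2c(2-c)}\,\eta^2.
\end{equation}

{\bf\noindent Step 2:} We estimate the sums of the levels. By \eqref{eq:Levels},
\begin{equation*}
(k+1)(k+2)V_k-k(k+1)V_{k-1}=(2-a)(k+1)V_k.
\end{equation*}
Summation over $1\leq k\leq N$ shows that
\begin{equation}\label{eq:Sum1}
\sum_{k=1}^{N-1}kV_k\leq\frac D2(N+1)(N+2)V_N.
\end{equation}
By Bernoulli's inequality, $V_{j-1}/V_j=1+a/j\leq((j+1)/j)^a$. Hence $V_k\leq((N+1)/(k+1))^aV_N$, and
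\begin{equation}\label{eq:Sum2}
\sum_{k=0}^{N-1}V_k\leq(N+1)^a(1+\ln N)V_N.
\end{equation}

{\bf\noindent Step 3:} We substitute \eqref{eq:Tangent} in \eqref{eq:HardNorm} and use \eqref{eq:eta}, \eqref{eq:Sum1} and \eqref{eq:Sum2}. For every choice of $V_0$ we obtain
\begin{equation*}
\|x^*\|^2\leq A_NV_N+\frac{1-c^2}{c^2}\,b^2R^2,
\end{equation*}
where
\begin{equation*}
A_N:=\frac{1+c}{2}(N+1)(N+2)+\frac3\epsilon(N+1)^a(1+\ln N)=\Big(\frac{1+c}{2}+o(1)\Big)N^2.
\end{equation*}
The definition of $c$ implies that $1-(1-c^2)b^2/c^2=2(1+c)/P(c)$. (For $b\geq1/2$ both sides equal 1.) Choose $V_0$ so that
\begin{equation*}
V_N=\frac{2(1+c)R^2}{P(c)A_N}.
\end{equation*}
Then $\|x^*\|\leq R$, so Lemma \ref{lem:Hard} produces a problem of the required type. By \eqref{eq:HardValue}, on this problem $F(\hat x)-F^*\geq(4/P(c)-o(1))R^2/N^2$, where the term $o(1)$ does not depend on the rule.
\end{proof}

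\begin{thm}\label{thm:Saved}
In the framework of Section \ref{sec:Scheme} the following assertions hold, and they remain true if only smooth problems, or only proximal problems, are considered.
\begin{enumerate}[(i)]
\item For all $N\geq1$, $b\geq0$ and $\epsilon\in(0,1]$,
\begin{equation}\label{eq:Lower1}
\E_N(1,b)\geq\frac{2LR^2}{(N+1)^2}\left(1-\frac\epsilon2-b\sqrt{\frac{2}{\epsilon N}}-\frac{6(1+\ln N)}{\epsilon N}\right).
\end{equation}
\item Fix $q\in[1,2)$ and $b>0$, and define $\Delta_N>-N$ by $\E_N(q,b)=2LR^2/(N+\Delta_N)^2$. Then, as $N\to\infty$,
\begin{equation}\label{eq:Saved}
\Delta_N=(1+o(1))\,\tfrac34(2b^2)^{1/3}N^{\frac43-\frac2{3q}}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Let $L=1$ and $x_0=0$.

(i) Write the expression in parentheses in \eqref{eq:Lower1} as $G=1-\epsilon/2-G_1-G_2$. We may assume that $G>0$. Given a rule with the budget $(1,b)$, apply Lemma \ref{lem:Hard} with $a=1$ and $V_0=2R^2G/N$. Then $V_k=V_0/(k+1)$. Hence $kV_k\leq V_0$, and \eqref{eq:eta} gives $kV_k\eta_k\leq2\delta_k\sqrt{V_0/\epsilon}$. Since $\kappa(\eta)\leq(1+\eta)/(2-\epsilon)$ and $V_0\leq2R^2/N$, it follows from \eqref{eq:HardNorm} that
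\begin{equation*}
\|x^*\|^2\leq\frac{NV_0+2bR\sqrt{V_0/\epsilon}}{2-\epsilon}+\frac{3V_0(1+\ln N)}{\epsilon}\leq R^2\left(\frac{G+G_1}{1-\epsilon/2}+G_2\right)\leq R^2.
\end{equation*}
The last inequality holds because $G+G_1=1-\epsilon/2-G_2$. Now \eqref{eq:HardValue} gives $F(\hat x)-F^*\geq NV_0/(N+1)^2$, which is \eqref{eq:Lower1}.

(ii) Let $c_N:=(2b^2N^{1-2/q})^{1/3}$. Then $c_N\to0$ and $c_N\geq(2b^2/N)^{1/3}$. Assume that $c_N\leq1$. By H\"older's inequality, a rule with the budget $(q,b)$ has the budget $(1,bN^{1-1/q})$. We apply (i) to this budget with $\epsilon=c_N$. Then $G_1=c_N$ and $G_2=o(c_N)$, so
\begin{equation*}
\E_N(q,b)\geq\frac{2R^2}{N^2}\Big(1-\frac32c_N-o(c_N)\Big).
\end{equation*}
Conversely, by \eqref{eq:Upper} the rule \eqref{eq:Rule} with $c=c_N$ satisfies
\begin{equation*}
\|\delta\|_q\leq N^{\frac1q-\frac12}\|\delta\|_2\leq N^{\frac1q-\frac12}\sqrt{c_N^3/2}\,R=bR
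\end{equation*}
on every pure problem. Its error is at most
\begin{equation*}
\frac{4R^2}{P(c_N)N^2}=\frac{2R^2}{N^2}\Big(1-\frac32c_N+o(c_N)\Big).
\end{equation*}
Thus $(1+\Delta_N/N)^{-2}=1-\frac32c_N+o(c_N)$, which is equivalent to \eqref{eq:Saved}.
\end{proof}

\begin{remark}
Take $b=0$ and $\epsilon=\sqrt{(1+\ln N)/N}$ in \eqref{eq:Lower1}. Together with \eqref{eq:FISTAbound}, this shows that the worst-case error of unperturbed FISTA is $2LR^2/(N+O(\sqrt{N\ln N}))^2$. So, to leading order, \eqref{eq:Saved} is the number of additional iterations which FISTA needs in order to match the best perturbed method. This is what we mean by saved iterations.
\end{remark}

\begin{cor}\label{cor:Outer}
Consider the scheme \eqref{eq:Outer}, in which the errors and the output are chosen deterministically from $F^*$ and the data \eqref{eq:Data}, subject to $\sum_{k<N}\|t_ke_k\|^q\leq(bR)^q$. Let $\tilde\E_N(q,b)$ be the best worst-case error on pure problems. Then, for fixed $b>0$,
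\begin{equation*}
C(3b)-o(1)\leq\frac{N^2\,\tilde\E_N(2,b)}{LR^2}\leq C(b).
\end{equation*}
For $1\leq q<2$, the number of saved iterations is between $1-o(1)$ and $3^{2/3}+o(1)$ times the right hand side of \eqref{eq:Saved}.
\end{cor}

\begin{proof}
By Lemma \ref{lem:Forms}, $\tilde\E_N(q,b)\geq\E_N(q,3b)$. The upper bounds in Theorems \ref{thm:Curve} and \ref{thm:Saved} come from rules with the standard momentum. By the same lemma, these rules can be written in the form \eqref{eq:Outer} without increasing $b$.
\end{proof}

\begin{cor}\label{cor:Prescribed}
Let $(\tau_k)_{k=1}^\infty$ be a fixed sequence of nonnegative numbers such that $\sum_{k\leq N}k\tau_k=o(\sqrt N)$. For each $N$, consider an $N$-step rule which always satisfies $\|d_k\|\leq\tau_k$, or a rule of the form \eqref{eq:Outer} which always satisfies $\|e_k\|\leq\tau_k$. Then its worst-case error is at least $(2-o(1))LR^2/N^2$, both on smooth problems and on proximal problems.
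\end{cor}

\begin{proof}
By \eqref{eq:t} and Lemma \ref{lem:Forms}, the rule has a budget $(1,b_N)$ with $b_N=o(\sqrt N)$. In \eqref{eq:Lower1}, let first $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{remark}
Corollary \ref{cor:Prescribed} applies when $\tau_k=o(k^{-3/2})$. The errors admitted in \cite{RD} satisfy $\|e_k\|\leq s_k/(s_1k^2)$, where $(s_k)$ is the sequence of tolerances \cite[Corollary 3.8]{RD}. Hence no deterministic rule for choosing them improves the constant 2 if the tolerances are fixed and $s_k=o(\sqrt k)$. For comparison, the rate $O(1/N^2)$ is obtained there when $\sum s_k<\infty$.

By the Cauchy-Schwarz inequality, the corollary also applies when $\sum k^2\tau_k^2<\infty$. So a fixed square summable bound on $(\delta_k)$ gives no improvement of the constant, whereas the rule \eqref{eq:Rule}, which distributes a square summable budget adaptively, can halve it.
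\end{remark}

\begin{remark}\label{rem:Literature}
We compare the above with related works. The value $C(0)=2$ is the constant of FISTA, and the lower bound $C(b)\geq1$ is the asymptotic form of the bounds in \cite{Drori,JDR}. Between them we have, for instance, $C(1/\sqrt{27})=32/27$, and $C(b)=2-3(2b^2)^{1/3}+O(b^{4/3})$ as $b\to0$.

G\"uler's second method and the primary sequence of OGM are the case $t_{k+1}d_k=-h_k$ of \eqref{eq:Scheme}, and their guarantee is $LR^2/(4t_k^2)$ (see \cite{JDR,KF18}). Their perturbations are large. For $F(x)=f(x)=\frac L2\|x\|^2$ and $\|x_0\|=R$ we have $x_k=0$ and $t_{k+1}y_{k+1}=-t_ky_k$, so $\|\delta\|_2=R\sqrt{N-1}$. The rule \eqref{eq:Rule} with $c=1$ has the same guarantee with $\|\delta\|_2\leq R/2$, at the price of using $F^*$. By Theorem \ref{thm:Curve}, the factor $1/2$ cannot be reduced.

Several ingredients of our proofs are known. Step lengths computed from $F^*$ go back to Polyak \cite{Polyak}. Terms like $\|h_k\|^2$ in \eqref{eq:First} underlie the bounds of order $N^{-3/2}$ on gradients and residuals in \cite{KF18,MS}. Building a maximum of affine functions during the run is the resisting oracle technique of \cite{NY}. Smoothing by infimal convolution is used for lower bounds in \cite{GN}, and recently in \cite{MC} for gradient descent. The features specific to Lemma \ref{lem:Hard} are the recursion \eqref{eq:ell} and the response \eqref{eq:Response}. For $\epsilon=1$ all the $r_k$ vanish, and one recovers a function with orthogonal slopes, of the classical kind.
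\end{remark}

\section{Superiorization without function values}\label{sec:Sup}

\subsection{A rule for general sums}
The rule \eqref{eq:Rule} needs $F^*$, and it was analyzed only for pure problems. Both restrictions can be removed if we give up the exact constants and assume that $L(f')<L$. The following rule adds a fraction $c$ of the correction used in G\"uler's method and in OGM. If the observed steps become so large that they already certify an improvement, then it withdraws the accumulated correction and stops perturbing.

Use the standard momentum, and let
\begin{equation*}
U_k:=\sum_{i=1}^kh_i,\qquad S_k:=\sum_{i=1}^k\|h_i\|^2,\qquad k\geq0.
\end{equation*}
Let $K$ be the first index with $S_K>cR^2$, or $K:=\infty$ if there is none. Define
\begin{equation}\label{eq:Rule2}
t_{k+1}d_k:=\begin{cases}-ch_k,&k<K,\\ cU_{K-1},&k=K,\\0,&k>K.\end{cases}
\end{equation}

\begin{thm}\label{thm:Composite}
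Let $\theta\in[0,1)$ and $0<c\leq1-\theta$. On every problem with $L(f')\leq\theta L$, the rule \eqref{eq:Rule2} satisfies, for all $N\geq1$ and $q\in[1,2]$,
\begin{equation*}
F(x_N)-F^*\leq\big(1-c(1-\theta-c)\big)\frac{LR^2}{2t_N^2},\qquad\|\delta\|_q\leq\big(c^{3/2}N^{\frac1q-\frac12}+2c\big)R.
\end{equation*}
On every smooth problem these inequalities hold with $\theta=0$.
\end{thm}

\begin{proof}
By \eqref{eq:Basic} and \eqref{eq:Rule2}, we have $w_k^+=w_0-(1+c)U_k$ for $k<K$ and $w_k^+=w_0-U_k$ for $k\geq K$. By \eqref{eq:Basic} again,
\begin{equation*}
2(\Psi_i-\Psi_{i-1})\leq2\langle h_i,w_{i-1}^+\rangle-(2-\theta)\|h_i\|^2.
\end{equation*}
We sum over $1\leq i\leq k$ and use the identity $2\sum_{i\leq k}\langle h_i,U_{i-1}\rangle=\|U_k\|^2-S_k$. With $j:=\min\{k,K\}$ we obtain
\begin{equation*}
2\Psi_k\leq2R\|U_k\|-\|U_k\|^2-c\|U_j\|^2-(1-\theta)S_k+cS_j.
\end{equation*}
If $k\geq K$, then the right hand side is at most $R^2-(1-\theta-c)S_K\leq(1-c(1-\theta-c))R^2$. If $k<K$, then
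\begin{equation}\label{eq:BeforeK}
0\leq2\Psi_k\leq2R\|U_k\|-(1+c)\|U_k\|^2\leq\frac{R^2}{1+c}\leq(1-c+c^2)R^2.
\end{equation}
In both cases the bound on the function values follows.

By \eqref{eq:BeforeK} we have $\|U_k\|\leq2R$ for $k<K$. Hence $\delta_K\leq2cR$ when $K$ is finite. Also $\sum_{k<K}\delta_k^2\leq c^3R^2$ by the definition of $K$. H\"older's inequality now gives the bound on $\|\delta\|_q$. The last assertion follows by passing to the proximal problem of Remark \ref{rem:Moreau}.
\end{proof}

\begin{cor}\label{cor:Composite}
Fix $\theta\in[0,1)$, $b>0$ and $q\in[1,2]$. Consider all the problems with $L(f')\leq\theta L$, and the rules with the budget $(q,b)$, with or without access to function values and to $F^*$. Then the asymptotic worst-case constant can be made smaller than 2 if and only if $q=2$. For $q<2$, the largest number of saved iterations is $\Theta\big(N^{\frac43-\frac2{3q}}\big)$.
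\end{cor}

\begin{proof}
The class contains the proximal problems, so the lower bound of Theorem \ref{thm:Saved} applies. For $q=2$, use Theorem \ref{thm:Composite} with $c=\min\{b/3,(1-\theta)/2\}$. For $q<2$, use it with $c=c_N/2$, where $c_N=(2b^2N^{1-2/q})^{1/3}$. For large $N$ we then have $\|\delta\|_q\leq(b/2+c_N)R\leq bR$, and at least $(1-\theta-o(1))c_NN/4$ iterations are saved.
\end{proof}

\subsection{Concluding remarks}
Our results concern the worst case, and the hard problem depends on $N$ and on the rule. They do not exclude larger gains on particular problems, and they say nothing about superiorization with respect to a cost function other than $F$. Rules which are randomized, or which evaluate $F$ at additional points, are not covered.

We leave the following questions open. Can the curve of Theorem \ref{thm:Curve} be attained without knowing $F^*$? What are the exact curves for general sums, and for the budget of Corollary \ref{cor:Outer}? Finally, the rule \eqref{eq:Rule} improves the constant by perturbations whose root mean square over $k\in[N/2,N]$ is $O(N^{-3/2})$, so the exponent $3/2$ is critical in the mean. We have not shown that the pointwise bound $\|d_k\|=O(k^{-3/2})$ is enough for such an improvement.

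\section{Appendix}\label{sec:Appendix}

\begin{proof}[{\bf Proof of Lemma \ref{lem:Forms}}]
Substituting $\tilde x_k=x_k+e_k$ in \eqref{eq:Outer} gives \eqref{eq:Scheme} with $d_k=(1+\beta_k)e_k-\beta_ke_{k-1}$. This relation can be solved recursively for $e_k$.

Let $\lambda_k:=t_{k-1}/t_k$. By \eqref{eq:t} we have $\lambda_k^2=1-1/t_k$ and $t_k-1=\lambda_kt_{k-1}$. Hence $0\leq\lambda_k\leq\lambda_{k+1}<1$ and
\begin{equation*}
t_{k+1}d_k=(1+\lambda_{k+1})t_ke_k-\lambda_kt_{k-1}e_{k-1}.
\end{equation*}
Let $E_k:=\|t_ke_k\|$. Then $\delta_k\leq2E_k+E_{k-1}$, which gives the right inequality of the lemma. We also have $(1+\lambda_{k+1})E_k\leq\delta_k+\lambda_kE_{k-1}$. The function $s\mapsto s^q$ is convex and vanishes at 0, and $1+\lambda_k\leq1+\lambda_{k+1}$. Therefore
\begin{equation*}
(1+\lambda_{k+1})E_k^q\leq\delta_k^q+\lambda_kE_{k-1}^q.
\end{equation*}
Summation over $1\leq k\leq N-1$, with $E_0=0$, gives the left inequality.
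\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:Basic}}]
For $k=1$ we have $w_1=x_1-x^*=w_0^+-h_1$. For $k\geq2$, it follows from \eqref{eq:Scheme} that
\begin{equation*}
t_ky_k-(t_k-1)x_{k-1}-x^*=x_{k-1}+(t_{k-1}-1)(x_{k-1}-x_{k-2})+t_kd_{k-1}-x^*=w_{k-1}^+.
\end{equation*}
The left hand side equals $w_k+h_k$, and this proves the first relation in \eqref{eq:Basic}.

Let $L=1$, and let $z$ satisfy $F(z)<\infty$. The Lipschitz continuity of $f'$ and the convexity of $f$ give
\begin{align*}
f(x_k)&\leq f(y_k)+\langle f'(y_k),x_k-y_k\rangle+\tfrac\theta2\|y_k-x_k\|^2\\
&\leq f(z)+\langle f'(y_k),x_k-z\rangle+\tfrac\theta2\|y_k-x_k\|^2.
\end{align*}
By the definition of $x_k$, the vector $y_k-x_k-f'(y_k)$ is a subgradient of $g$ at $x_k$. Adding the subgradient inequality, we get
\begin{equation*}
F(x_k)-F(z)\leq\langle y_k-x_k,x_k-z\rangle+\tfrac\theta2\|y_k-x_k\|^2.
\end{equation*}
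Multiply this inequality for $z=x^*$ by $t_k$. If $k\geq2$, then add to it the inequality for $z=x_{k-1}$ multiplied by $t_k^2-t_k=t_{k-1}^2$. The result is the second relation in \eqref{eq:Basic}.
\end{proof}

\end{document}
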